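\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{A Short Convergence Analysis of the Subsampled Newton-CG Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subsampled Newton-CG method computes its steps by applying the conjugate gradient (CG) iteration to a sampled Hessian. Berahas, Bollapragada and Nocedal showed that, near the solution, it halves the expected error at every iteration if a certain eigenvalue ratio is reduced to $1/(8\kappa^{3/2})$, where $\kappa$ bounds the condition number. In this paper we give a short, self-contained proof that stays in the Euclidean norm. The only property of CG that it uses is the orthogonality of the residual to the Krylov space. The proof allows the larger tolerance $1/(8\kappa)$, and a brief extension shows that the tolerance $1/8$ suffices, with no upper bound on the Hessians.
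\end{abstract}

\section{Introduction}

This paper is concerned with Newton-type methods for the problem
\begin{equation}\label{problem}
\min_{w\in\R^d} F(w)=\frac1n\sum_{i=1}^n F_i(w),
\end{equation}
where the functions $F_i$ are smooth and strongly convex. When $n$ and $d$ are large, one can save work by averaging only a sample of the Hessians $\nabla^2F_i$, and by solving the Newton equations approximately with the conjugate gradient (CG) method. The resulting algorithm is called SSN-CG. Its analysis must determine how many samples and how many CG steps are enough for fast local convergence.

Roosta-Khorasani and Mahoney \cite{RM} used matrix concentration to obtain local rates in probability for subsampled Newton methods. Bellavia, Kreji\'c and Krklec Jerinki\'c \cite{BKK} studied mean square convergence when CG is stopped by a residual test. Bollapragada, Byrd and Nocedal \cite{BBN19} proved a linear rate in expectation from the worst-case bound for CG. Berahas, Bollapragada and Nocedal \cite[Theorem 5.1]{BBN20} adapted that argument so that the number of CG steps reflects the whole spectrum of the sampled Hessian. Theirs is the theorem that we prove here, and we know of no proof of it other than the original.

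That proof quotes two lemmas of \cite{BBN19} for the exact subsampled Newton step. It then treats the CG error in three stages. It quotes an energy norm estimate of Luenberger \cite{L}, converts the estimate to the Euclidean norm at the cost of a factor $\sqrt\kappa$, and bounds the length of the exact step. We replace these stages by one inner product, which bounds the Euclidean error of CG directly by the residual of any vector in the Krylov space. The whole argument, including the parts that were previously quoted, then takes about a page and gives a stronger result.

Several ingredients come from earlier work. The polynomial in Lemma~\ref{lem:cg} is the one behind Luenberger's estimate, and the inner product argument is a variant of C\'ea's argument for Galerkin methods \cite{Cea}. The separation of the solver, sampling and linearization errors is taken from \cite{BBN19}. So are the idea of measuring the sampling error along the single vector $w_k-w^*$ and the use of a moment assumption to close the recursion.

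Section~\ref{sec:method} defines the method, and Section~\ref{sec:analysis} contains the complete proof of the theorem. Section~\ref{sec:free}, which is not needed for that proof, removes the condition number altogether. We close with some remarks in Section~\ref{sec:final}.

\section{The Subsampled Newton-CG Method}\label{sec:method}

Starting from a fixed point $w_0\in\R^d$, the method takes unit steps $w_{k+1}=w_k+p_k$, where $p_k$ is an approximate solution of
\begin{equation}\label{system}
A_kp=-\nabla F(w_k),\qquad A_k=\frac1T\sum_{i\in T_k}\nabla^2F_i(w_k).
\end{equation}
The sample $T_k$ consists of $T\ge1$ indices drawn uniformly from $\{1,\dots,n\}$, with or without replacement, and independently of the past. The step $p_k$ is the result of $r_k\in\{1,\dots,d\}$ CG iterations, where $r_k$ may depend on $T_k$. As in the analysis of \cite{BBN20}, CG starts at zero and arithmetic is exact.

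\subsection*{The CG Iteration}

Let $A$ be symmetric and positive definite. The $r$-th CG iterate $p$ for the system $Ap=-g$ is characterized by
\begin{equation}\label{galerkin}
p\in\K,\qquad Ap+g\perp\K,\qquad\text{where }\ \K=\operatorname{span}\{g,Ag,\dots,A^{r-1}g\};
\end{equation}
see \cite[Theorems 5.2 and 5.3]{NW}. If CG finds the solution in fewer than $r$ steps, then $p$ denotes that solution and \eqref{galerkin} still holds.

\subsection*{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. We write $w^*$ for the minimizer of $F$, and $\E_k$ for expectation given the history before $T_k$ is drawn. All expectations are finite, since each $w_k$ takes finitely many values. If $A$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_d$, we set
\[
\rho_r(A)=\frac{\lambda_{d-r+1}-\lambda_1}{\lambda_{d-r+1}+\lambda_1},\qquad r=1,\dots,d.
\]
Because $\rho_d(A)=0$, any positive tolerance on this ratio can be met.

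\section{Analysis}\label{sec:analysis}

We begin with the error of the linear solver.

\begin{lem}\label{lem:cg}
If $p$ satisfies \eqref{galerkin} and $p^*=-A^{-1}g$, then $\lambda_1\|p-p^*\|\le\rho_r(A)\|g\|$.
\end{lem}

\begin{proof}
Let $x=p-p^*$. Since $Ax=Ap+g$ is orthogonal to $\K$, we have $x^TAp=0=x^TAv$ for every $v\in\K$. Therefore
\begin{equation}\label{cea}
\lambda_1\|x\|^2\le x^TAx=x^T(Ap+g)=x^T(Av+g)\le\|x\|\,\|Av+g\|.
\end{equation}
Put $s=d-r+1$ and
\begin{equation}\label{poly}
q(t)=\Big(1-\frac{2t}{\lambda_1+\lambda_s}\Big)\prod_{j>s}\Big(1-\frac t{\lambda_j}\Big).
\end{equation}
As $q$ has degree $r$ and $q(0)=1$, we can choose $v\in\K$ with $Av+g=q(A)g$. The polynomial vanishes at each eigenvalue larger than $\lambda_s$. On $[\lambda_1,\lambda_s]$, its first factor has modulus at most $\rho_r(A)$ and its other factors lie in $[0,1]$. Hence $\|q(A)g\|\le\rho_r(A)\|g\|$, and \eqref{cea} gives the claim.
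\end{proof}

\subsection*{Assumptions}

The following four hypotheses are those of \cite{BBN20}.

\begin{enumerate}
\item[A.1] \textbf{(Curvature)} The functions $F_i$ are of class $C^2$, and $\mu I\preceq\nabla^2F_i(w)\preceq LI$ for all $i$ and $w$, where $0<\mu\le L$. We write $\kappa=L/\mu$.
\item[A.2] \textbf{(Smoothness)} For some $M>0$ and all $w,z$, we have $\|\nabla^2F(w)-\nabla^2F(z)\|\le M\|w-z\|$.
\item[A.3] \textbf{(Variance)} For some $\sigma\ge0$ and all $w$, we have $\big\|\frac1n\sum_{i=1}^n(\nabla^2F_i(w)-\nabla^2F(w))^2\big\|\le\sigma^2$.
\item[A.4] \textbf{(Moments)} For some $\gamma>0$ and all $k$, we have $\E\|w_k-w^*\|^2\le\gamma\,(\E\|w_k-w^*\|)^2$.
\end{enumerate}

In \cite[Theorem 5.1]{BBN20}, $r_k$ is the least integer with $\rho_{r_k}(A_k)\le1/(8\kappa^{3/2})$, and the starting point satisfies $\|w_0-w^*\|\le\min\{\mu/(2M),\mu/(2\gamma M)\}$. The sample size and the conclusion are as below. Since $\kappa\ge1$, the next theorem contains that result.

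\begin{thm}\label{thm:main}
Let Assumptions A.1--A.4 hold, and suppose that
\begin{equation}\label{hyp}
T\ge\frac{64\sigma^2}{\mu^2},\qquad\|w_0-w^*\|\le\frac{\mu}{2\gamma M}.
\end{equation}
If $\rho_{r_k}(A_k)\le1/(8\kappa)$ at every iteration, then
\begin{equation}\label{half}
\E\|w_{k+1}-w^*\|\le\tfrac12\,\E\|w_k-w^*\|,\qquad k=0,1,\dots.
\end{equation}
\end{thm}

\begin{proof}
Fix $k$, and write $e=w_k-w^*$, $g=\nabla F(w_k)$, $H=\nabla^2F(w_k)$, $A=A_k$ and $p^*=-A^{-1}g$. We have the identity
\[
w_{k+1}-w^*=(p_k-p^*)+A^{-1}\big[(A-H)e+(He-g)\big].
\]
Since $A\succeq\mu I$, Lemma~\ref{lem:cg} shows that for every outcome of the sample,
\begin{equation}\label{three}
\mu\|w_{k+1}-w^*\|\le\frac{\|g\|}{8\kappa}+\|(A-H)e\|+\|He-g\|.
\end{equation}

The first and last terms are bounded by the formula $g=\int_0^1\nabla^2F(w_k-te)\,e\,dt$. With A.1 and A.2, respectively, it gives
\begin{equation}\label{taylor}
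\|g\|\le L\|e\|,\qquad\|He-g\|\le\tfrac M2\|e\|^2.
\end{equation}

The vector $(A-H)e$ is the average over $T_k$ of the vectors $y_i=(\nabla^2F_i(w_k)-H)e$. These satisfy $\sum_{i=1}^ny_i=0$ and, by A.3, $\frac1n\sum_{i=1}^n\|y_i\|^2\le\sigma^2\|e\|^2$. The expected inner product of two different draws is zero with replacement. It is nonpositive without replacement, because $\sum_{i\ne j}y_i^Ty_j=-\sum_i\|y_i\|^2$. Expanding the square, we obtain
\begin{equation}\label{variance}
\E_k\|(A-H)e\|^2\le\frac{\sigma^2}{T}\|e\|^2\le\Big(\frac\mu8\|e\|\Big)^2.
\end{equation}

By \eqref{taylor}, \eqref{variance} and Jensen's inequality, each of the first two terms in \eqref{three} has conditional mean at most $\mu\|e\|/8$. Taking total expectations and using A.4, we find that $m_k=\E\|w_k-w^*\|$ satisfies
\[
m_{k+1}\le\Big(\frac14+\frac{\gamma M}{2\mu}\,m_k\Big)m_k.
\]
Thus the bound $m_k\le\mu/(2\gamma M)$ implies $m_{k+1}\le m_k/2$, and so passes from $k$ to $k+1$. It holds for $k=0$ by \eqref{hyp}.
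\end{proof}

\subsection*{Discussion}

We do not claim the inequality of Lemma~\ref{lem:cg} as new; it can also be deduced from the energy norm estimate in \cite{L}. Its advantage is that it has a direct proof and is already in the form that \eqref{three} requires, with the Euclidean error on one side and the gradient on the other. No change of norm is needed, and so the factor $\sqrt\kappa$ paid for that change in \cite{BBN20} never arises. The remaining factor $\kappa$ is due only to the estimate $\|g\|\le L\|e\|$, which we now show how to avoid.

\section{A Tolerance Independent of the Condition Number}\label{sec:free}

The polynomial \eqref{poly} annihilates the components of $g$ that belong to the large eigenvalues. The size of those eigenvalues should therefore play no role, and the next result confirms this.

\begin{thm}\label{thm:free}
Let Assumptions A.1--A.4 and condition \eqref{hyp} hold, except that the upper bound $\nabla^2F_i\preceq LI$ is not required. If $\rho_{r_k}(A_k)\le1/8$ at every iteration, then \eqref{half} holds.
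\end{thm}

\begin{proof}
We keep the notation of the two preceding proofs, with $r=r_k$. The tolerance gives $\lambda_s\le\frac97\lambda_1$. The properties of $q$ then yield
\[
\|q(A)g\|=\|q(A)Ap^*\|\le\tfrac18\lambda_s\|p^*\|\le\tfrac16\lambda_1\|p^*\|.
\]
By \eqref{cea}, $\|p_k-p^*\|\le\frac16\|p^*\|\le\frac16\|e+p^*\|+\frac16\|e\|$, and therefore
\[
\|w_{k+1}-w^*\|\le\tfrac76\|e+p^*\|+\tfrac16\|e\|.
\]
To obtain \eqref{half} at iteration $k$, it is thus enough to show that $\E\|e+p^*\|\le\frac27m_k$.

We have $A(e+p^*)=(A-H)e+(He-g)$. Under $\E_k$ the first summand has mean zero and the second is constant, so their mean squares add. Using $A\succeq\mu I$, the bound \eqref{variance} and the second bound in \eqref{taylor}, none of which involves $L$, we get
\begin{equation}\label{root}
\E_k\|e+p^*\|\le\|e\|\sqrt{\frac1{64}+\Big(\frac{M\|e\|}{2\mu}\Big)^2}.
\end{equation}

If $w_0=w^*$, all iterates equal $w^*$. Otherwise A.4 with $k=0$ forces $\gamma\ge1$, and we argue by induction. For $k=0$, the vector $e$ is deterministic and $M\|e\|/(2\mu)\le\frac14$, so the square root in \eqref{root} is at most $\sqrt5/8<2/7$. For $k\ge1$, the induction hypothesis gives $m_k\le m_0/2\le\mu/(4\gamma M)$. We apply $\sqrt{a^2+b^2}\le a+b$ in \eqref{root}, and then A.4, to conclude that
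\[
\E\|e+p^*\|\le\frac{m_k}8+\frac{\gamma M}{2\mu}\,m_k^2\le\frac{m_k}4\le\frac27\,m_k.\qedhere
\]
\end{proof}

The least $r$ with $\rho_r(A)\le1/8$ is one more than the number of eigenvalues of $A$, counted with multiplicity, that exceed $\frac97\lambda_1$. This leads to the following counterpart of the work estimate in \cite[Corollary 5.2]{BBN20}.

\begin{cor}
In the setting of Theorem~\ref{thm:free}, take each $r_k$ as small as possible. Suppose that every $A_k$ has at most $\ell$ eigenvalues greater than $\frac97$ times its smallest one. For $0<\epsilon<1$, the method attains $\E\|w_k-w^*\|\le\epsilon\|w_0-w^*\|$ with a total of at most
\[
\big(n+(\ell+1)T\big)\,\lceil\log_2(1/\epsilon)\rceil
\]
component gradients and component Hessian-vector products.
\end{cor}

\begin{proof}
By \eqref{half}, $\lceil\log_2(1/\epsilon)\rceil$ iterations suffice. Each one uses $n$ component gradients and at most $r_kT\le(\ell+1)T$ component products.
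\end{proof}

\section{Final Remarks}\label{sec:final}

The local linear rate of SSN-CG follows from the orthogonality of the CG residual, Taylor's formula and the variance of a sample mean. Working in the Euclidean norm throughout shortens the proof, and it also reveals that the factor $\kappa^{3/2}$ in the stopping rule of \cite{BBN20} can be deleted with every other constant unchanged.

Our results share two limitations with the original theorem. Assumption A.4 concerns the iterates that are actually generated, so the constant $\gamma$ may depend on the stopping rule. In addition, CG bounds obtained by annihilating large eigenvalues rely on exact arithmetic and need not describe finite precision computations \cite{GS}.

\begin{thebibliography}{9}

\bibitem{BKK}
S.~Bellavia, N.~Kreji\'c and N.~Krklec Jerinki\'c.
Subsampled inexact Newton methods for minimizing large sums of convex functions.
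\emph{IMA Journal of Numerical Analysis}, 40:2309--2341, 2020. arXiv:1811.05730.

\bibitem{BBN20}
A.~S. Berahas, R.~Bollapragada and J.~Nocedal.
An investigation of Newton-Sketch and subsampled Newton methods.
\emph{Optimization Methods and Software}, 35:661--680, 2020. arXiv:1705.06211.

\bibitem{BBN19}
R.~Bollapragada, R.~H. Byrd and J.~Nocedal.
Exact and inexact subsampled Newton methods for optimization.
\emph{IMA Journal of Numerical Analysis}, 39:545--578, 2019. arXiv:1609.08502.

\bibitem{Cea}
J.~C\'ea.
Approximation variationnelle des probl\`emes aux limites.
\emph{Annales de l'Institut Fourier}, 14:345--444, 1964.

\bibitem{GS}
T.~Gergelits and Z.~Strako\v{s}.
Composite convergence bounds based on Chebyshev polynomials and finite precision conjugate gradient computations.
\emph{Numerical Algorithms}, 65:759--782, 2014.

\bibitem{L}
D.~G. Luenberger.
\emph{Linear and Nonlinear Programming}. Addison-Wesley, second edition, 1984.

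\bibitem{NW}
J.~Nocedal and S.~J. Wright.
\emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem{RM}
F.~Roosta-Khorasani and M.~W. Mahoney.
Sub-sampled Newton methods II: Local convergence rates.
arXiv:1601.04738, 2016.

\end{thebibliography}
\end{document}
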